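# Reactive Control Improvisation with Simultaneous Moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reactive control improvisation (RCI) asks for a strategy that, over a finite window and against every adversary, always meets a hard constraint, violates a soft constraint with probability at most $\epsilon$, and gives no play probability above $\rho$. Fremont and Seshia characterized realizability by two integers, called widths, for deterministic games with alternating moves. We extend their theorem to concurrent stochastic games, where $\rho$ bounds the probability contributed by the system's own choices. A convex function takes the place of the widths. For explicitly given games with a unary horizon, we give a scheme that runs in time polynomial in the instance size and $1/\delta$. On every realizable instance it meets the hard and randomness constraints exactly and has error probability at most $(1+\delta)\epsilon$. Some slack is unavoidable: exact realizability is $\mathsf{EXPTIME}$-complete, even without chance moves or a hard constraint and with each player choosing one bit per round.

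## 1 Introduction

A patrolling robot or a fuzz tester should be both correct and hard to predict. Building on control improvisation [3], Fremont and Seshia [4] formalized this goal as *reactive control improvisation* (RCI). The system must always produce a play in a set $I$. It must produce a play in $A\subseteq I$ with probability at least $1-\epsilon$, and no single play with probability above $\rho$. Their main theorem [4, Theorem 4.1] says that this is possible exactly when

$$W(I)\ge 1/\rho\qquad\text{and}\qquad W(A)\ge(1-\epsilon)/\rho. \tag{1}$$

Here the *width* $W(X)$ counts the plays of $X$ that stay available against the worst adversary. For deterministic finite automaton (DFA) specifications, this gives a polynomial-time synthesis algorithm.

In the games of [4], the adversary sees each move before answering it, so randomizing never helps the system to win. Yet a common reason to be unpredictable is that the opponent must commit to a move without seeing ours. This paper studies that situation, using *concurrent* games in which both players move at once. The soft constraint may now favor one random behavior while the randomness constraint demands another.

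Later work has extended control improvisation in other directions. The closest is that of Vazquez-Chanlatte et al. [12], who treat turn-based stochastic games and replace the bound $\rho$ by a bound on causal Shannon entropy. Gittis et al. [5] add costs and labels in the non-reactive setting. Outside this framework, Savas et al. [11] add causal entropy to the payoff of a stochastic game. Shannon entropy constrains an average over plays, whereas $\rho$ constrains every play. To our knowledge, RCI with simultaneous moves has not been analyzed before.

All our results concern a finite horizon and one soft constraint, with past rounds visible to both players. The complexity results assume an explicitly given game and a unary horizon. Our contributions are:

- A definition of RCI for concurrent stochastic games, counting only the system's own randomness (Sec. 3).
- A characterization of realizability by a convex *error profile*, which has (1) as a special case (Sec. 4).
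- A fully polynomial scheme producing finite-state improvisers, in which only the soft constraint is approximated (Sec. 5).
- A proof that exact realizability is $\mathsf{EXPTIME}$-complete, already for deterministic games with two actions per player. In such games the profile can have doubly exponentially many linear pieces, compared with at most two in the setting of [4] (Sec. 6).

Sec. 7 concludes, and Appendix A contains the deferred proofs.

## 2 Background

### 2.1 Notation

We write $x^+=\max(x,0)$. A *power of two* is a number $2^k$ with $k\in\mathbb Z$, and a *dyadic* number is an integer times a power of two. The *slopes* of a function of one variable are its difference quotients. We use the fact that rational linear programs can be solved in polynomial time.

### 2.2 Concurrent Games

**Definition 2.1.** An *arena* over a finite alphabet $\Sigma$ consists of:

- a finite set $V$ of states, with an initial state $v_0$;
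- for each state $v$, nonempty action sets $\Sigma_1(v)\subseteq\Sigma$ for the system and $\Sigma_2(v)\subseteq\Sigma$ for the adversary;
- for each $v$, $a\in\Sigma_1(v)$ and $b\in\Sigma_2(v)$, a rational distribution $\Delta(\cdot\mid v,a,b)$ on $V$.

The arena is *deterministic* if all these distributions are point masses. It is *turn-based* if at each state some player has only one action. It is *binary* if both players have exactly two actions at each state.

**Definition 2.2.** A *history* is a sequence $v_0a_0b_0v_1\cdots v_k$ with $\Delta(v_{j+1}\mid v_j,a_j,b_j)>0$ for all $j<k$. Given a horizon $n$, it is a *play* if $k=n$. A *strategy* maps each history to a distribution on the player's available actions.

In each round the system draws $a$ from its strategy $\sigma$, the adversary independently draws $b$ from its strategy $\tau$, and the next state is drawn from $\Delta$. This defines a distribution $P_{\sigma,\tau}$ on plays. The system's *own probability* of a play $\pi$ is

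$$r_\sigma(\pi)=\prod_{j<n}\sigma(v_0a_0b_0\cdots v_j)(a_j).$$

This is the realization weight of the sequence form [10].

## 3 Problem Definition

### 3.1 Motivating Example

*Running Example.* A robot enters a building through one of three doors. At the same moment an observer chooses to watch door 1 or door 2, while a camera always watches door 3. All doors are safe, and the soft constraint is that the robot is not seen.

If the observer could react to the robot's choice, the robot would always be seen. With simultaneous moves, a fair coin flip between doors 1 and 2 gives error probability $1/2$. If no door may be used with probability above $1/3$, the error rises to $2/3$.

### 3.2 Concurrent RCI

**Definition 3.1.** An *instance* $\mathcal C$ consists of an arena, sets $V_H,V_S\subseteq V$, a horizon $n\ge1$, and rationals $\epsilon\in[0,1]$ and $\rho\in(0,1]$. Let $I$ be the set of plays ending in $V_H$, and $A$ the set of plays ending in $V_H\cap V_S$. A strategy $\sigma$ is *improvising* if it satisfies:

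- **Hard constraint:** $P_{\sigma,\tau}(I)=1$ for every $\tau$.
- **Soft constraint:** $P_{\sigma,\tau}(A)\ge1-\epsilon$ for every $\tau$.
- **Randomness:** $r_\sigma(\pi)\le\rho$ for every play $\pi$.

The instance is *realizable* if such a strategy exists. An *improviser* is a probabilistic algorithm with finite expected running time that implements one. The size $|\mathcal C|$ counts the arena explicitly, $n$ in unary, and all other numbers in binary.

The randomness constraint implies $P_{\sigma,\tau}(\pi)\le\rho$. Like the causal entropy of [12], it gives the system no credit for the environment's coin flips. In a deterministic arena we have $r_\sigma(\pi)=\max_\tau P_{\sigma,\tau}(\pi)$, so the constraint is exactly that of [4].

Every instance of [4] is therefore an instance on a deterministic turn-based arena. In general one takes the words of length at most $n$ as states. For DFA specifications it suffices to take the product of the two automata and a bit recording whose turn it is.

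## 4 Existence of Improvisers

### 4.1 Error Profiles and Realizability

Give the system a *mass* of $1/\rho$, to be divided among its actions in proportion to their probabilities. The randomness constraint says that at most one unit of mass reaches any play. We track how much mass a state can absorb, and how much of that mass must violate the soft constraint. Throughout, $i$ is the number of rounds remaining.

**Definition 4.1.** The *capacity* $W_0(v)$ is $1$ if $v\in V_H$ and $0$ otherwise. For $i\ge1$,

$$W_i(v)=\sum_{a\in\Sigma_1(v)}w_a,\qquad w_a=\min\{W_{i-1}(v') : \Delta(v'\mid v,a,b)>0\text{ for some }b\}.$$

A *split* of $x\in[0,W_i(v)]$ is a vector $(x_a)$ with $0\le x_a\le w_a$ and $\sum_a x_a=x$.

**Definition 4.2.** Given continuous functions $F(v',\cdot)$ on $[0,W_{i-1}(v')]$, let

$$(T_iF)(v,x)=\min_{\text{splits of }x}\ \max_{b\in\Sigma_2(v)}\ \sum_{a,v'}\Delta(v'\mid v,a,b)\,F(v',x_a),$$

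omitting terms of probability zero. The *error profile* $G_i(v,\cdot)$ is the function on $[0,W_i(v)]$ given by

$$G_0(v,x)=x\cdot\mathbf 1_{v\notin V_S},\qquad G_i=T_iG_{i-1}.$$

Call a function *regular* if it is convex, nondecreasing, 1-Lipschitz, zero at $0$, and piecewise linear with finitely many rational pieces. The next lemma, proved in Appendix A, shows that all profiles are regular.

**Lemma 4.1.** Let $F$ and $F'$ be families of regular functions.

1. Each $(T_iF)(v,\cdot)$ is regular.
2. If $F\le cF'+e$ for constants $c,e\ge0$, then $T_iF\le c\,T_iF'+|\Sigma|e$.

**Theorem 4.1.** For every instance $\mathcal C$, the following are equivalent:

1. $\mathcal C$ is realizable.
2. $W_n(v_0)\ge1/\rho$ and $\epsilon\ge\epsilon_{\rm opt}$, where $\epsilon_{\rm opt}=\rho\,G_n(v_0,1/\rho)$.
3. $\mathcal C$ has an improviser.

*Running Example.* The capacity is $3$, and the profile minimizes $\max(x_1,x_2)+x_3$. It equals $x/2$ on $[0,2]$ and $x-1$ on $[2,3]$. Hence $\epsilon_{\rm opt}=\max(1/2,\,1-\rho)$ for $\rho\ge1/3$.

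Let $W^A_i$ denote the capacity computed with $V_H\cap V_S$ in place of $V_H$.

**Corollary 4.1.** In a deterministic turn-based arena, $G_i(v,x)=(x-W_i^A(v))^+$. For the games of [4], condition 2 of Theorem 4.1 is therefore equivalent to (1).

### 4.2 Improviser Construction

Consider the game with $i$ rounds starting at $v$. For $x>0$, call $\sigma$ *$x$-safe* if every play $\pi$ with $r_\sigma(\pi)>0$ ends in $V_H$ and has $r_\sigma(\pi)\le1/x$. Let $\operatorname{err}(\sigma)$ be the maximum over $\tau$ of the probability of ending outside $V_S$.

**Lemma 4.2.** An $x$-safe strategy exists if and only if $x\le W_i(v)$. In that case the minimum of $x\operatorname{err}(\sigma)$ over $x$-safe strategies is $G_i(v,x)$.

*Proof.* We use induction on $i$. For $i=0$ the only play has own probability $1$, and both claims follow from the definitions.

For $i\ge1$, a strategy consists of a first-round distribution $(p_a)$ and a continuation $\sigma_{abv'}$ for each outcome of that round. The continuations can be chosen independently of each other. Put $x_a=p_ax$. Then $\sigma$ is $x$-safe exactly when every $\sigma_{abv'}$ with $x_a>0$ is $x_a$-safe. By induction, such continuations exist exactly when $(x_a)$ is a split. This proves the first claim.

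The adversary chooses $b$ without seeing $a$, and afterwards can respond optimally to each continuation. Thus

$$x\operatorname{err}(\sigma)=\max_b\sum_{a,v'}\Delta(v'\mid v,a,b)\,x_a\operatorname{err}(\sigma_{abv'}). \tag{2}$$

By induction, the terms $x_a\operatorname{err}(\sigma_{abv'})$ can simultaneously attain their minima $G_{i-1}(v',x_a)$. Minimizing over splits gives $G_i(v,x)$. ∎

*Proof (of Theorem 4.1).* The hard and randomness constraints together say that $\sigma$ is $(1/\rho)$-safe. For such $\sigma$, the soft constraint says that $\operatorname{err}(\sigma)\le\epsilon$. So Lemma 4.2 gives 1 ⇔ 2.

By regularity, an optimal split of a rational mass solves a rational linear program and can be chosen rational. The optimal strategy of Lemma 4.2 is then a finite table of rational probabilities, which gives 2 ⇒ 3. Finally, 3 ⇒ 1 holds by definition. ∎

*Proof (of Corollary 4.1).* The formula holds for $i=0$. Assume it for $i-1$, and let $k_u$ be the value of $W^A_{i-1}$ after action $u$ of the player who has a choice. If that player is the adversary, then $\max_u(x-k_u)^+=(x-\min_u k_u)^+$. If it is the system, then $k_u\le w_u$, so the minimum of $\sum_u(x_u-k_u)^+$ over splits is $(x-\sum_uk_u)^+$.

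Widths obey the same recursion of sums and minima [4, Lemma 4.1]. Hence $W_n(v_0)=W(I)$ and $\epsilon_{\rm opt}=(1-\rho W(A))^+$. ∎

## 5 A Fully Polynomial Improvisation Scheme

Capacities are integers of size at most $|\Sigma|^n$, and dynamic programming computes them in polynomial time. Profiles can be far too large to write down, but approximating them is enough to build an improviser with nearly optimal error.

**Theorem 5.1.** There is a deterministic algorithm that takes an instance $\mathcal C$ and rationals $\delta,\kappa\in(0,1]$, and runs in time polynomial in $1/\delta$ and the bit length of its input. It returns $\bot$ if the hard and randomness constraints cannot be met together. Otherwise it returns a strategy $\hat\sigma$ that meets both exactly and has

$$\operatorname{err}(\hat\sigma)\le(1+\delta)\epsilon_{\rm opt}+\kappa .$$

Besides the current state and round, $\hat\sigma$ uses a deterministically updated memory with $O\big(\frac n\delta(n\log(2|\Sigma|)+\log\frac1\kappa)\big)$ values.

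**Corollary 5.1.** Given a realizable instance and $\delta\in(0,1]$, one can construct an improviser for the same instance with error bound $\min\{1,(1+\delta)\epsilon\}$. The construction time and the improviser's expected running time are polynomial in the input length and $1/\delta$.

### 5.1 Improviser Construction: Discussion

We keep only a few masses, called *levels*, chosen so that the profile grows by a small factor from one level to the next. This is the technique of $K$-approximation sets of Halman et al. [6]. Halman and Nannicini [7] combined it with linear programming for stochastic dynamic programs with a scalar state and vector actions. We adapt it to the minimax operator $T_i$.

During play, the strategy always rounds its mass *up* to a level. A larger mass is a stronger randomness requirement, so rounding affects only the error probability.

### 5.2 Improviser Construction: Details

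Put $c=1+\delta/(4n)$, and let $\eta$ be the largest power of two with $3(4|\Sigma|)^n\eta\le\kappa$.

**Algorithm 1.** If $W_n(v_0)<1/\rho$, return $\bot$. Otherwise do the following for $i=0,\dots,n$ and each $v\in V$.

1. Let $K_0=G_0$, and $K_i=T_iU_{i-1}$ for $i\ge1$. Write $K=K_i(v,\cdot)$.
2. Put $\xi_0=0$. Until $W_i(v)$ is reached, let $\xi_j$ be the largest multiple of $\eta$ in $[0,W_i(v)]$ with $K(\xi_j)\le cK(\xi_{j-1})+\eta$. These are the *levels* of $(i,v)$.
3. Let $y_j$ be $K(\xi_j)$ rounded up to a multiple of $\eta$. If $i\ge1$, store a split of $\xi_j$ that attains $K(\xi_j)$.
4. With $\lambda$ ranging over probability vectors, define
$$U_i(v,x)=\min_\lambda\Big[\sum_j\lambda_jy_j+\Big(x-\sum_j\lambda_j\xi_j\Big)^+\Big].$$

The strategy $\hat\sigma$ starts at the least level of $(n,v_0)$ that is at least $1/\rho$. At a level $\xi$ of $(i,v)$ with stored split $(x_a)$, it plays $a$ with probability $x_a/\xi$. On arriving at $v'$, it moves to the least level of $(i-1,v')$ that is at least $x_a$. Such a level exists because $x_a\le W_{i-1}(v')$.

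**Lemma 5.1.** All $K_i(v,\cdot)$ and $U_i(v,\cdot)$ are regular, and $K_i\le U_i\le cK_i+2\eta$. The number of levels and the running time obey the bounds of Theorem 5.1.

*Proof.* Suppose $K$ is regular. Since it is 1-Lipschitz, $\xi_j\ge\xi_{j-1}+\eta$, so step 2 terminates. The formula in step 4 shows that $U_i(v,\cdot)$ is regular, using $y_0=0$. Lemma 4.1 then makes $K_{i+1}$ regular.

For any $\lambda$, put $x'=\sum_j\lambda_j\xi_j$. Regularity gives

$$K(x)\le K(x')+(x-x')^+\le\sum_j\lambda_jy_j+(x-x')^+,$$

so $K_i\le U_i$. For $x\in[\xi_{j-1},\xi_j]$, monotonicity gives

$$K(\xi_j)\le cK(x)+\eta, \tag{3}$$

and hence $U_i(v,x)\le y_j\le cK(x)+2\eta$.

If $j\ge1$ and $\xi_j<W_i(v)$, the maximality of $\xi_j$ implies

$$K(\xi_{j+1})\ge K(\xi_j+\eta)>cK(\xi_{j-1})+\eta.$$

Thus $K(\xi_{2k})\ge c^{k-1}\eta$ whenever $k\ge1$ and that level exists. Since $K\le|\Sigma|^n$, there are $O(\frac n\delta\log(|\Sigma|^n/\eta))$ levels, as claimed.

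Evaluating $K$ and finding an optimal split is one linear program, containing a copy of the minimization in step 4 for each pair $(a,v')$. The stored numbers $\xi_j,y_j$ are multiples of $\eta$ in $[0,|\Sigma|^n]$, so this program has polynomial size in every round. Each level is found by binary search. ∎

Let $\hat\sigma_{i,v,x}$ be the strategy started at the least level of $(i,v)$ that is at least $x>0$. Put $R_i(v,x)=x\operatorname{err}(\hat\sigma_{i,v,x})$ and $R_i(v,0)=0$. Also put $E_i=(4|\Sigma|)^i\eta$.

**Lemma 5.2.** The strategy $\hat\sigma_{i,v,x}$ is $x$-safe. Moreover, $K_i\le c^iG_i+E_i$ and $R_i\le c^iK_i+E_i$.

*Proof.* All claims hold for $i=0$, where $R_0=K_0=G_0$. Let $i\ge1$, let $\xi\ge x$ be the starting level, and let $(x_a)$ be its stored split. By induction the continuations are $x_a$-safe. So the strategy is $\xi$-safe, and therefore $x$-safe.

By Lemma 5.1 and induction,

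$$U_{i-1}\le c^iG_{i-1}+cE_{i-1}+2\eta\le c^iG_{i-1}+4E_{i-1}.$$

Lemma 4.1 now gives the bound on $K_i$.

Finally, using (2), the induction hypothesis, $K_{i-1}\le U_{i-1}$ and (3),

$$\begin{aligned}
R_i(v,x)&\le\max_b\sum_{a,v'}\Delta(v'\mid v,a,b)\,R_{i-1}(v',x_a)\\
&\le c^{i-1}K_i(v,\xi)+|\Sigma|E_{i-1}\\
&\le c^iK_i(v,x)+c^{i-1}\eta+|\Sigma|E_{i-1}\\
&\le c^iK_i(v,x)+E_i .\qquad ∎
\end{aligned}$$

*Proof (of Theorem 5.1).* The test for $\bot$ is correct by Lemma 4.2, and Lemma 5.1 bounds the time and memory. By Lemma 5.2, $\hat\sigma$ is $(1/\rho)$-safe and

$$\operatorname{err}(\hat\sigma)=\rho R_n(v_0,1/\rho)\le c^{2n}\epsilon_{\rm opt}+(c^n+1)E_n .$$

Here $c^{2n}\le e^{\delta/2}\le1+\delta$ and $(c^n+1)E_n\le3E_n\le\kappa$. ∎

*Proof (of Corollary 5.1).* If $\epsilon>0$, apply Theorem 5.1 with parameters $\delta/2$ and $\kappa=\delta\epsilon/2$. If $\epsilon=0$, apply it with $\kappa=1$ after replacing $V_H$ by $V_H\cap V_S$. The stored probabilities are rationals of polynomial length, so they can be sampled exactly in expected polynomial time. ∎

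## 6 Exact Realizability

**Theorem 6.1.** Deciding realizability is $\mathsf{EXPTIME}$-complete. Hardness holds for deterministic binary arenas with $V_H=V$.

Such an arena amounts to a DFA over two letters that reads the players' moves alternately. So the hard instances are instances of [4] with a DFA soft constraint and one change in the rules: the adversary chooses each symbol before seeing the system's latest symbol.

### 6.1 Hardness Construction: Discussion

We encode a machine configuration by the digits of a real number, as in simulations by piecewise affine maps [9]. We then compose the transition map with itself repeatedly, doubling the number of simulated steps each time. The transition map is not convex, so we store it as a difference of two convex functions. Composing such differences is an idea of Hartman [8].

Two obstacles remain. First, realizability compares one convex function with a known threshold, so the part common to the two functions must be known exactly. We make this part telescope along a parabola, in the spirit of the self-similar approximations in [2, 13]. Second, with only two actions, any mass spent on an auxiliary value is taken away from the argument of the function. We cancel this displacement with a second simultaneous move.

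### 6.2 Computing with Profiles

**Definition 6.1.** A *program* is an integer $C\ge1$ together with a list of functions $\mathbb R\to\mathbb R$, called *lines*. Each line is one of the following:

- **(P1)** an affine function with dyadic coefficients;
- **(P2)** $cF+c'F'$, for earlier lines $F,F'$ and dyadic $c,c'\ge0$;
- **(P3)** $x\mapsto\min_{y\in\mathbb R}\max_{b\in\{1,2\}}[P_b(2x-y)+Q_b(y)]$, for earlier lines $P_b,Q_b$, provided that for every $x$ the minimum is attained at some $y$ with $|y|\le C(1+|x|)$.

By induction, every line is convex.

**Lemma 6.1.** Given a program with last line $F$, one can compute in polynomial time a deterministic binary arena, a set $V_S$, a horizon $n\ge1$, and powers of two $\theta\le1/4$ and $\gamma$ with the following property. For $V_H=V$ we have $W_n(v_0)=2^n$ and

$$2^{-n}G_n\big(v_0,\,2^n(\tfrac34+\theta x)\big)=\tfrac14+\tfrac12\theta x+\gamma F(x)\qquad(|x|\le1).$$

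*Proof (sketch; details in Appendix A).* A round of matching pennies averages two normalized profiles, which yields (P1) and (P2). A general simultaneous round yields (P3). ∎

We call a function *obtainable* from given lines if it can be appended using $O(1)$ new lines. We require the new coefficients and the constant $C$ to depend only on bounds for the given lines' Lipschitz constants and absolute values at $0$.

Three operations follow directly from (P3).

*Maximum.* Take $P_b=Q_b=F_b/2$. By convexity $y=x$ is optimal, and the result is $\max(F_1,F_2)$.

*Rescaling.* For a fixed $c=\pm2^k$, take $P_b(u)=(-1)^bLu$ and $Q_b(y)=F(y)+(-1)^bL(1-2/c)y$. The result is

$$\min_y\Big[F(y)+\frac{2L}{|c|}\,|cx-y|\Big].$$

If $2L/|c|$ is at least the Lipschitz constant of $F$, this equals $F(cx)$, attained at $y=cx$.

*General coupling.* For a fixed $\mu=\pm2^k$, consider

$$\Omega(x)=\min_y\max_b\,[P_b(x-\mu y)+Q_b(y)]. \tag{4}$$

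Suppose its minimizers obey a linear bound as in (P3). Applying (P3) to $P_b$ and $Q_b(\cdot/\mu)$ gives $\Omega(2x)$, and rescaling gives $\Omega$.

Our main use of (4) is the function

$$\Gamma_\mu[f,g,B](x)=\min_y\max\{f(x-\mu y)+B(y),\ \ g(x-\mu y)+B(y)-y\}.$$

**Lemma 6.2.** Let $f,g,B$ be lines. Suppose $f$ and $g$ have Lipschitz constants $L_f,L_g$ with $|\mu|(L_f+L_g)\le1/2$, and the slopes of $B$ lie in $[\,|\mu|L_f,\ 1-|\mu|L_g\,]$. Then $\Gamma=\Gamma_\mu[f,g,B]$ is obtainable, and with $d=g-f$,

$$\Gamma(z+\mu d(z))=f(z)+B(d(z))\qquad(z\in\mathbb R).$$

Any closed interval containing the slopes of $f$ and $g$ also contains those of $\Gamma$.

*Proof.* Fix $x=z+\mu d(z)$. By the slope condition, the first term of the maximum is nondecreasing in $y$ and the second is nonincreasing. At $y=d(z)$ both equal $f(z)+B(d(z))$, so this $y$ is a minimizer.

Since $\mu d$ is $\frac12$-Lipschitz, every real $x$ has this form. Also $|d(z)|\le|d(x)|+\frac12|d(z)|$, so $|d(z)|\le2|d(x)|$. This is the required linear bound.

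The last claim holds because translations, added constants, and pointwise maxima and minima preserve bounds on slopes. ∎

The next lemma lets us multiply by numbers too small to be written as coefficients.

**Lemma 6.3.** Let $f$ be a Lipschitz line, and let $y\mapsto sy$ be a line, where $0<s\le1/2$. Then $sf$ is obtainable.

*Proof.* By (P2) we may assume that $f$ is 1-Lipschitz. By Lemma 6.2, the function $\hat f=\Gamma_{1/4}[0,f,\,y/2]$ is 1-Lipschitz, and $\hat f(w)=f(z)/2$ at $w=z+f(z)/4$. Since $w-\hat f(w)/2=z$, a second application gives

$$\Gamma_{-1/2}[0,\hat f,\,sy](z)=sf(z)/2.$$

Doubling this function gives $sf$. ∎

**Lemma 6.4.** Let $f,g,B$ be lines with slopes in $[\frac38,\frac58]$, and let $y\mapsto sy$ be a line, where $0<s\le1/2$. Then there is an obtainable function $B^*$ with slopes in $[\frac38,\frac58]$ such that

$$B^*(z)=f(z)+sB(u)\quad\text{whenever } g(z)-f(z)=su\text{ and }u\in[0,1].$$

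*Proof.* Define

$$\tilde B(x)=\min_y\ \max_{\lambda\in\{3/8,\,5/8\}}\big[\lambda(x-sy)+sB(y)+\max\{0,-y,y-1\}\big].$$

This has the form (4) with $\mu=1$, $P_\lambda(u)=\lambda u$ and

$$Q_\lambda(y)=s(B(y)-\lambda y)+\lambda y+\max\{0,-y,y-1\}.$$

The function $s(B(y)-\lambda y)$ is obtainable by Lemma 6.3. It is 1-Lipschitz, so the minimum defining $\tilde B$ is attained in $[0,1]$. Hence $\tilde B$ is obtainable, and its slopes lie in $[\frac38,\frac58]$.

The slope bounds on $B$ give $B(u)-B(y)\le\max_\lambda\lambda(u-y)$. Therefore $\tilde B(su)=sB(u)$ for $u\in[0,1]$, with the minimum attained at $y=u$.

Now put

$$h^\pm=\Gamma_{1/16}[f,\ g,\ \tilde B(y)\pm y/8],\qquad B^*=\Gamma_{-1/4}[h^-,\ h^+,\ y/2].$$

Lemma 6.2 applies to all three functions, using Lipschitz constants $1$, and keeps their slopes in $[\frac38,\frac58]$. Write $d=g(z)-f(z)$ and $w=z+d/16$. Then

$$h^\pm(w)=f(z)+\tilde B(d)\pm d/8.$$

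The two values differ by $d/4$, and $w-\frac14\cdot\frac d4=z$. So $B^*(z)=h^-(w)+d/8=f(z)+\tilde B(d)$, which proves the claim. ∎

### 6.3 Hardness Construction: Details

A *queue machine* has control states and symbols in $\{0,\dots,m-1\}$, where $m\ge2$ is a power of two. It has a rule $(q,d)\mapsto(q',e)$ for each pair, with $(0,d)\mapsto(0,0)$ for all $d$. With queue length $N$, a step takes the configuration $(q;d_1,\dots,d_N)$ to $(q';d_2,\dots,d_N,e)$, using the rule for $(q,d_1)$. The following standard simulation is proved in Appendix A.

**Lemma 6.5.** For every language in $\mathsf{EXPTIME}$ there is a queue machine with the following property. From an input one can compute in polynomial time an integer $p\ge1$ in unary and an initial configuration with $N=2^p$, whose queue is zero outside a prefix of polynomial length. The input is in the language if and only if the configuration after $2^{2p+2}$ steps is all zero.

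Fix a queue machine and put $M=32m^2$. The *value* of a configuration is

$$z=\frac qm+32\sum_{k=1}^Nd_kM^{-k}.$$

Since $32(m-1)/(M-1)<1/m$, all values lie in $[0,1)$. Only the all-zero configuration has value $0$. Define

$$\varphi(x)=\frac x2+\frac{x^2}{32},\qquad s_j=M^{-2^{j+1}},$$

so that $s_{j+1}=s_j^2$.

**Lemma 6.6.** For a fixed machine and $N=2^p$, one can compute in time polynomial in $p$ a program containing lines $f_j,g_j$ for $0\le j\le2p+2$, all with slopes in $[\frac38,\frac58]$. If a configuration has value $z$ and the configuration $2^j$ steps later has value $z'$, then

$$f_j(z)=\varphi(z)-s_j\varphi(z'),\qquad g_j(z)=f_j(z)+s_jz'. \tag{5}$$

*Proof.* We first list the lines $y\mapsto M^{-2^k}y$ for $0\le k\le2p+3$. The first is of type (P1), and each later one comes from its predecessor by Lemma 6.3. That lemma then lets us multiply by any of these constants.

*Base case.* For each rule $(q,d)\mapsto(q',e)$, put

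$$D_{q,d}(x)=Mx-32(mq+d)+o_{q,d},\qquad o_{q,d}=\frac{q'}m+32eM^{-N}\in[0,1).$$

If a configuration begins with $(q,d)$ and has value $z$, its successor has value $z'=D_{q,d}(z)$. Distinct pairs give distinct integers $mq+d$, so any two of these maps differ by at least $31$ at every point. Define

$$\begin{aligned}
f_0(x)&=\max_{q,d}\big[\varphi(x)-s_0\,\varphi(D_{q,d}(x))\big],\\
g_0(x)&=\max_{q,d}\big[\varphi(x)-s_0\,\varphi(D_{q,d}(x))+s_0D_{q,d}(x)\big].
\end{aligned}$$

Because $s_0=M^{-2}$, the quadratic terms cancel and each bracket is affine. Write $D_{q,d}(x)=M(x-c)$, where $|c|\le1$. The brackets have slopes $\frac12+\frac c{16}\mp\frac1{2M}$, which lie in $[\frac38,\frac58]$.

Each bracket has the form $\ell_0+M^{-N}\ell_1+M^{-2N}\ell_2$, where the $\ell_k$ are dyadic affine functions depending only on the machine. So $f_0$ and $g_0$ take a constant number of further lines.

To evaluate the maxima, note that

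$$\varphi(u)=\frac{(u+8)^2}{32}-2,\qquad\varphi(u)-u=\frac{(u-8)^2}{32}-2 .$$

At $z$, the maxima therefore select the pairs for which $D_{q,d}(z)$ is nearest to $-8$ and to $8$, respectively. The correct pair gives $z'\in[0,1)$, which is within $9$ of both. Every other pair gives a number at distance at least $22$ from both. This proves (5) for $j=0$.

*Inductive step.* Apply Lemma 6.4 with $f=f_j$, $g=g_j$ and $s=s_j$. Let $f_{j+1}$ be the result for $B=f_j$, and $g_{j+1}$ the result for $B=g_j$. If $z,z',z''$ are values at intervals of $2^j$ steps, then

$$\begin{aligned}
f_{j+1}(z)&=f_j(z)+s_jf_j(z')=\varphi(z)-s_j^2\varphi(z''),\\
g_{j+1}(z)&=f_j(z)+s_jg_j(z')=f_{j+1}(z)+s_j^2z''.
\end{aligned}$$

This is (5) for $j+1$.

The all-zero configuration is its own successor, so $f_j(0)=g_j(0)=0$. Thus the Lipschitz constants and values at $0$ are bounded uniformly in $j$ and $p$. The program has $O(p)$ lines, and its coefficients and constant $C$ depend only on the machine. ∎

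*Proof (of Theorem 6.1).* For membership, unfold Definition 4.2 over all histories, as in the sequence form [10]. Give each history $h$ a mass variable $x_h\ge0$ and an error variable $y_h$.

- If $h$ is not a play and ends in $v$, require $x_h=\sum_ax_{h,a}$ and $x_{habv'}=x_{h,a}$. For every $b$, require $y_h\ge\sum_{a,v'}\Delta(v'\mid v,a,b)\,y_{habv'}$.
- If $h$ is a play ending in $v$, require $x_h\le W_0(v)$ and $y_h=x_h\mathbf 1_{v\notin V_S}$.
- At the root, require $x_h=1/\rho$ and $y_h\le\epsilon/\rho$.

This linear program has exponential size. By Theorem 4.1, it is feasible exactly when $\mathcal C$ is realizable.

For hardness, apply Lemma 6.5 and let $z_0$ be the value of the initial configuration. It is dyadic and has polynomial length. Let $z'$ be the value after $2^j$ steps, where $j=2p+2$. By Lemma 6.6,

$$g_j(z_0)=\varphi(z_0)+s_jz'\Big(\frac12-\frac{z'}{32}\Big).$$

So $g_j(z_0)\ge\varphi(z_0)$, with equality exactly when the input is in the language.

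Apply Lemma 6.1 with $F=g_j$, and put

$$t_0=\tfrac34+\theta z_0,\qquad\rho=\frac1{2^nt_0},\qquad\epsilon=\frac{\frac14+\frac12\theta z_0+\gamma\varphi(z_0)}{t_0}.$$

Then $1\le1/\rho\le W_n(v_0)$ and

$$\epsilon_{\rm opt}=\epsilon+\frac{\gamma}{t_0}\big(g_j(z_0)-\varphi(z_0)\big).$$

In particular $0\le\epsilon\le\epsilon_{\rm opt}\le1$, so this is a valid instance. By Theorem 4.1, it is realizable exactly when the input is in the language. ∎

An exact improvisation scheme in the sense of [4] must recognize unrealizable instances. Since $\mathsf P\ne\mathsf{EXPTIME}$, Theorem 6.1 rules out a polynomial-time scheme of that kind without any complexity assumption. The construction also shows how complicated profiles can be.

**Corollary 6.1.** For each $p\ge1$ there is an instance of size polynomial in $p$, on a deterministic binary arena, whose profile $G_n(v_0,\cdot)$ has at least $2^{2^p}$ linear pieces.

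*Proof.* Take any queue machine with $m=2$, and let $N=2^p$. Comparing configurations at their first difference shows that their $2^{N+1}$ values are at least $16M^{-N}$ apart. For three values $z_1<z_2<z_3$, the chord of $\varphi$ over $[z_1,z_3]$ exceeds $\varphi(z_2)$ by

$$\frac{(z_2-z_1)(z_3-z_2)}{32}\ge8M^{-2N}=8s_p .$$

By (5), $0\le g_p-\varphi\le s_p$ at every value. So $g_p$ is not affine on any interval containing three values, and it has at least $2^N$ pieces on $[0,1]$. Now apply Lemma 6.1. ∎

Unless $\mathsf{PSPACE}=\mathsf{EXPTIME}$, the hardness in Theorem 6.1 depends on the randomness constraint. For $\rho=1$, instances on binary arenas with $V_H=V$ reduce to backward induction through $n|V|$ matrix games of size $2\times2$. This takes polynomially many exact rational operations and comparisons. Allender et al. [1] show that problems decided in this way lie in the counting hierarchy, and hence in $\mathsf{PSPACE}$.

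## 7 Conclusion

We extended the realizability theorem for RCI from deterministic turn-based games to concurrent stochastic games, with an error profile in place of the two widths. Table 1 lists the algorithmic consequences.

**Table 1.** RCI with one soft constraint, for explicit arenas and a unary horizon.

| Arenas | Exact realizability | Improviser with error at most $(1+\delta)\epsilon$, if realizable |
|---|---|---|
| Deterministic, turn-based | $\mathsf P$ [4] | Polynomial time, even for $\delta=0$ [4] |
| Deterministic, binary | $\mathsf{EXPTIME}$-complete | Fully polynomial |
| Concurrent, stochastic | $\mathsf{EXPTIME}$-complete | Fully polynomial |

Fremont and Seshia found that, for the specifications they studied, requiring randomness does not raise the complexity of synthesis. With simultaneous moves this fails for the exact problem, unless $\mathsf{PSPACE}=\mathsf{EXPTIME}$. Allowing a small relative increase in the error probability restores tractability.

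Two extensions seem natural. One is to let the adversary observe the system after a longer delay, which would make the profile a function of several masses. The other is to find a version of Algorithm 1 for symbolically represented arenas.

## Appendix A. Detailed Proofs

*Proof (of Lemma 4.1).* The objective in Definition 4.2 is a convex, piecewise linear function of the split, with rational data. So the epigraph of $(T_iF)(v,\cdot)$ is a projection of a rational polyhedron. This gives convexity and finitely many rational pieces. The value at $0$ is $0$.

Let $x<x'\le W_i(v)$. Scaling a split of $x'$ by $x/x'$ gives a split of $x$ whose objective is no larger, which proves monotonicity. Conversely, since $\sum_aw_a\ge x'$, any split of $x$ can be increased coordinatewise to a split of $x'$. For each $b$ this adds at most $x'-x$ to the sum, which proves the Lipschitz bound.

For part 2, evaluate $T_iF$ on an optimal split for $T_iF'$. For each $b$, the coefficients $\Delta(v'\mid v,a,b)$ sum to $|\Sigma_1(v)|\le|\Sigma|$. ∎

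*Proof (of Lemma 6.1).* The arena will be acyclic apart from two absorbing states, *good* and *bad*. Only the good state is in $V_S$. Since $V_H=V$ and the arena is binary, $W_i(v)=2^i$ for every $v$.

For $t\in[0,1]$, put $\bar G_v(t)=2^{-i}G_i(v,2^it)$. At the good and bad states this equals $0$ and $t$, respectively, for every $i$. At any other state, write $v_{ab}$ for the successor under the actions $(a,b)$. Definition 4.2 becomes

$$\bar G_v(t)=\min_{\substack{t_1,t_2\in[0,1]\\ t_1+t_2=2t}}\ \max_b\ \tfrac12\big[\bar G_{v_{1b}}(t_1)+\bar G_{v_{2b}}(t_2)\big]. \tag{6}$$

By induction, $\bar G_v$ does not depend on $i$ once $i$ is at least the length of the longest path from $v$ to an absorbing state. We take $n=|V|$.

*Mixtures.* Let $v_{ab}=u$ if $a=b$, and $v_{ab}=u'$ otherwise. The maximum in (6) is at least the mean over $b$. By convexity this mean is at least $\frac12(\bar G_u+\bar G_{u'})(t)$, and $t_1=t_2=t$ attains that bound. So one new state averages two profiles.

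Now consider a convex combination of at most three profiles, with weights that are multiples of $2^{-r}$. Partition $[0,1)$ into consecutive intervals with these lengths. Bisect $[0,1)$ recursively, stopping at each dyadic interval that lies inside one part. At most two intervals are bisected at each depth. Using an averaging state for each bisection realizes the combination with $O(r)$ states.

We also use the state at which system action 1 leads to good and action 2 leads to bad. By (6), its profile is $(t-\frac12)^+$.

*Codes.* Let the lines be $F_1,\dots,F_\ell$, and put $r_k=(5C)^{\ell-k}$. Let $\theta$ be the largest power of two with $\theta r_1\le\frac14$. We say that $v$ *codes $F_k$ at scale $\gamma$* if

$$\bar G_v(\tfrac34+\theta x)=\tfrac14+\tfrac12\theta x+\gamma F_k(x)\qquad(|x|\le r_k).$$

All the arguments $t=\frac34+\theta x$ lie in $[\frac12,1]$.

The mixture $\frac14t+\frac14(t-\frac12)^+$, with the remaining weight on the good state, codes the zero function at every scale. Mixing a code with this *zero code* lowers its scale by any chosen power of two. We may therefore assume that the operands of each new line have a common scale $\gamma$. We code the lines in order.

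*(P1).* Write $F_k(x)=\lambda_1t+\lambda_2(t-\frac12)$ with dyadic $\lambda_1,\lambda_2$. Choose a power of two $\gamma\le1$ with $\gamma|\lambda_1|,\gamma|\lambda_2|\le\frac14$. The mixture

$$(\tfrac14+\gamma\lambda_1)\,t+(\tfrac14+\gamma\lambda_2)\,(t-\tfrac12)^+,$$

with the remaining weight on the good state, codes $F_k$ at scale $\gamma$.

*(P2).* Choose a power of two $\lambda\le1$ with $\lambda(c+c')\le1$. Mix the two operand codes with weights $\lambda c$ and $\lambda c'$, and put the remaining weight on the zero code. The result codes $F_k$ at scale $\lambda\gamma$.

*(P3).* Create a state $v$ such that $v_{1b}$ codes $P_b$ and $v_{2b}$ codes $Q_b$. Fix $|x|\le r_k$, and parametrize (6) by

$$t_1=\tfrac34+\theta(2x-y),\qquad t_2=\tfrac34+\theta y .$$

The minimum defining $F_k(x)$ is attained at some $y^*$ with $|y^*|\le2Cr_k$. Then $|2x-y^*|\le4Cr_k$. Both bounds are strictly below $r_{k-1}$. So all $y$ near $y^*$ are feasible in (6), and for these $y$ its objective equals

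$$\tfrac14+\tfrac12\theta x+\tfrac\gamma2\max_b\,[P_b(2x-y)+Q_b(y)].$$

Thus $y^*$ is a local minimizer of the objective in (6). That objective is convex, so $y^*$ is a global minimizer. Hence $v$ codes $F_k$ at scale $\gamma/2$.

*Size.* The number $\log(1/\theta)$ is polynomial in the program size. Choosing the largest admissible powers of two above, each line increases the largest value of $\log(1/\gamma)$ by at most an additive polynomial. So all mixture weights have polynomial length, and the arena is built in polynomial time. The initial state is the code for $F_\ell$, whose range is $|x|\le r_\ell=1$. ∎

*Proof (of Lemma 6.5).* Take a one-tape Turing machine that decides the language in exponential time. Choose $p$, polynomial in the input length, so that $N=2^p$ exceeds twice the sum of the input length and the time bound. Arrange the tape as a cycle of $N+2$ cells. The cell under the head is marked with the Turing machine's state, and symbol $0$ denotes an unmarked blank.

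The queue machine holds two consecutive cells in its control, using nonzero control states, and keeps the other $N$ cells in its queue. In each step it reads a third cell. If the middle cell is marked, it performs one Turing machine step on these three cells. It then appends the first cell to the queue and holds the other two. On acceptance it enters control state $0$. After rejection it rotates the tape forever. Unused rules are filled in arbitrarily, subject to $(0,d)\mapsto(0,0)$.

Initially the control holds two blanks, and the queue holds the input, with its first cell marked, followed by zeros. Until the Turing machine halts, every $N+2$ steps simulate at least one of its steps. After acceptance, $N$ more steps erase the queue. So on an accepted input, the all-zero configuration is reached within $N(N+2)+N\le2^{2p+2}$ steps and never left. On a rejected input, the control state is never $0$. ∎
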